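\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Inverse Covariance Matrix-based Recovery of Crossed Local Groups
from Logarithmically Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local factors in asset returns are usually modeled with disjoint groups, although a firm has both a country and an industry.
This paper studies a multi-level factor model for $p$ assets whose latent groups have size of order $m=p^v$, $0<v<1$, and may cross.
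Each asset lies in a bounded number of groups, the loadings are bounded and well conditioned, the factor covariance is bounded below, and the errors are weakly correlated.
The groups enter the inverse covariance matrix through a projection onto the loading space, whose entries are of order $1/m$ at most.
Given a covariance estimate with elementwise error $O(\sqrt{\log p/T})$, we estimate this projection by convex programming with elementwise error $o(1/m)$ as soon as $T/\log p\to\infty$, outside a vanishing fraction of the assets.
No asset is exceptional if the local factor covariance is well conditioned, or, with high probability, if the groups come from independent random classifications.
In these two cases, we obtain two further results.
If the inverse error covariance is sparse and bounded, the inverse covariance matrix is estimated with the same accuracy off its support.
If pairwise intersections of groups are small and the loadings are nondegenerate within groups, all groups are recovered exactly from $T\ge C\log p$ observations, and this order is optimal.
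No asset needs to belong to only one group.
Finally, for general factor models under two row-sum conditions, the minimax elementwise rate for the projection is $m^{-1}(\sqrt{\log p/T}+m^{-1/2})$.
\end{abstract}

\section{Introduction}

A stock is exposed to several local factors at once.
Its country and its industry are the standard examples \citep{heston1994}, and neither classification refines the other.
Multi-level factor models describe such effects alongside global factors, and they can be estimated when the memberships are given \citep{choi2023,kong2026}.
Since nominal labels need not match actual exposures, the memberships often have to be learned from returns \citep{ando2017}.

For this purpose, \citet{oh2024} proposed the inverse covariance matrix-based financial adjacency matrix (IFAM), which retains the negative entries of the precision matrix.
Their observation is that inversion reverses the roles of the two levels.
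With $p$ assets and disjoint groups of size $m=p^v$, local factors contribute entries of order $1/m$, and global factors contribute smaller ones.
To use this, they need an estimator with elementwise error $o(1/m)$.
They obtain one when $v<1/5$, the sample size $T$ exceeds a multiple of $p^{8v}\log p$, and an incoherence condition holds.
Their conclusions concern edge densities.
The groups in their empirical study follow countries in some places and sectors in others.
This leaves two questions.
Can entries as small as $1/m$ be estimated from a short sample?
Do they determine the groups when the groups cross?

In this paper, we answer both questions for every $v\in(0,1)$.
Our basic conditions are that each asset lies in a bounded number of groups of size of order $m$, the loadings are bounded and well conditioned, the factor covariance is bounded below, and the error covariance has bounded eigenvalues.
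The data enter only through a covariance estimate with elementwise error $O(\sqrt{\log p/T})$.
The target is the projection $P$ onto the loading space, which is the factor component of the precision matrix when the errors have identity covariance.
We estimate $P$ with elementwise error $o(1/m)$ whenever $T/\log p\to\infty$, apart from a vanishing fraction of the assets (Theorem \ref{thm:est}).
One more condition removes the exceptional assets.
It holds for every pattern of memberships if the local factor covariance is well conditioned, and it holds for independent random classifications without that restriction.
Under this condition, if the inverse error covariance is sparse and bounded, we also estimate all but a bounded number of entries in each row of the precision matrix with error $o(1/m)$.

Our main application is exact recovery (Theorem \ref{thm:rec}).
Suppose that, in addition to the conditions for estimating $P$ on all assets, any two groups share only a small fraction of their members and the loadings are nondegenerate within each group.
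Then every group is recovered exactly from $T\ge C\log p$ observations, and order $\log p$ is necessary.
The procedure uses neither the number of groups nor the number of factors, and it needs no sparsity of the errors.
We also determine the minimax elementwise rate for $P$ over a class defined by two row-sum conditions, with no group structure or rank restriction (Theorem \ref{thm:minimax}).

These results may seem unlikely at first.
The rank of $P$ can be of order $p^{1-v}$, while the sample covariance matrix has rank at most $T$, and the entries of $P$ are far below $T^{-1/2}$.
The explanation is that the $j$th column of $P$ is the portfolio of smallest Euclidean norm that replicates the factor exposure of asset $j$.
For portfolios of bounded gross exposure, approximate replication can be checked with order $\log p$ observations.
The Euclidean norm involves no sampling error, and minimizing it locates the column with small relative error.
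The identity $P=P^\top P$ then turns this into an elementwise bound.
The remaining task is to show that replicating portfolios of bounded gross exposure exist.

Earlier recovery results need disjoint groups, pure variables, nearly uncorrelated factors, or long samples.
\citet{bunea2020} recover disjoint groups with equal loadings from order $\log p$ observations.
\citet{zhang2024} allow global factors and cluster the entries of an estimated loading projection, for disjoint groups and $T$ much larger than the number of factors.
\citet{bing2020} allow overlaps, but each factor must have two pure variables that load on nothing else.
Without pure variables, sparse loadings can be found by searching the loading space \citep{spielman2012,anandkumar2013,freyaldenhoven2020}.
These methods start from population moments or from a sample at least as long as the number of factors.
The dictionary learning methods of \citet{arora2014} and \citet{agarwal2017} permit more factors than observations, for nearly orthogonal factors and random memberships.
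To our knowledge, Theorem \ref{thm:rec} is the first exact recovery result from order $\log p$ observations that allows crossed groups, no pure variables, correlated local factors, and latent global factors together.

Several of our tools are borrowed.
The hedging interpretation of the precision matrix is due to \citet{stevens1998}, and $P$ is the shape interaction matrix of \citet{costeira1998}.
Our program combines a CLIME-type constraint \citep{cai2011}, a gross exposure bound \citep{fan2012}, and diversified portfolios \citep{fan2022}.
The joint use of the $\ell_1$ and $\ell_2$ norms follows the elastic net \citep{zou2005} and its application to subspace clustering \citep{you2016}.
The final step, which counts common neighbors of triples, is that of \citet{arora2014}.

Section \ref{sec:main} presents the model, the estimator, and the results, and Section \ref{sec:conc} concludes.
The clustering algorithm and the proofs are in the Appendix.

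\section{Inverse covariance matrix-based adjacency matrix for crossed groups}\label{sec:main}

\subsection{Model setup}

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$, and $\|A\|_\infty$ for the spectral norm, the Frobenius norm, the largest absolute entry, and the largest absolute row sum.
Its Moore--Penrose inverse is $A^+$.
For $A\succeq0$, let $\|x\|_A=(x^\top Ax)^{1/2}$.
The $j$th coordinate vector is $e_j$.
We fix $v\in(0,1)$ and set $m=p^v$.
The letters $c$ and $C$ denote positive constants that may change between occurrences and depend only on $v$ and the constants $K$ and $C_0$ below.

Let $\mathcal G$ be an unknown nonempty family of subsets of $\{1,\ldots,p\}$, called groups.
The returns follow
\begin{equation}\label{eq:model}
y_{it}=b_i^{c\top}f_t^c+\sum_{G\in\mathcal G:\,i\in G}b_i^{G\top}f_t^G+u_{it},
\qquad i=1,\ldots,p,\quad t=1,\ldots,T,
\end{equation}
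where $f_t^c\in\mathbb R^{r_c}$ and $f_t^G\in\mathbb R^{r_G}$ are latent global and local factors, $b_i^G\ne0$, and the errors are uncorrelated with the factors.
An asset may belong to several groups or to none, and $r_c=0$ is allowed.

Let $B_c$ have rows $b_i^{c\top}$.
Let $B_G\in\mathbb R^{p\times r_G}$ have rows $b_i^{G\top}$ for $i\in G$ and zero rows elsewhere.
Put
\[
B_g=(B_G)_{G\in\mathcal G},\qquad B=(B_c,B_g),\qquad \bar B=(p^{-1/2}B_c,\ m^{-1/2}B_g).
\]
With $\Sigma_F$ the covariance of all factors and $\Sigma_u$ that of the errors, the covariance of the returns is
\[
\Sigma=L+\Sigma_u,\qquad L=B\Sigma_FB^\top .
\]
Let the columns of $V$ be an orthonormal basis of the range of $L$, and let $P=VV^\top$.

\subsection{IFAM under crossed local groups}

When $\Omega=\Sigma^{-1}$ exists, IFAM is the matrix with entries $\max(-\Omega_{ij},0)$.
We study it under the following conditions, where $K\ge1$ is a constant.

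\begin{assumption}\label{ass:model}~
\begin{enumerate}[label=(\alph*)]
\item Each asset belongs to at most $K$ groups, and $m/K\le|G|\le Km$ for every group. The numbers $r_c$, $r_G$, $\|b_i^c\|_2$, and $\|b_i^G\|_2$ are at most $K$.
\item $\Sigma_F\succeq K^{-1}I$, $\max_i\Sigma_{ii}\le K$, and $\|\Sigma_u\|_2\le K$.
\item The nonzero eigenvalues of $\bar B^\top\bar B$ are at least $1/K$, and $B_c^\top B_c\succeq (p/K)I$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:groups}~
\begin{enumerate}[label=(\alph*)]
\item For every group $G$, we have $\|b_i^G\|_2\ge1/K$ for all $i\in G$. For every unit vector $x\in\mathbb R^{r_G}$, we have $|x^\top b_i^G|\ge1/K$ for at least three quarters of the $i\in G$.
\item $|G\cap H|\le\omega m$ for all distinct groups $G$ and $H$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{ass:model} adapts the pervasiveness conditions of \citet{oh2024}, whose loading matrix corresponds to $\bar B$.
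Part (c) permits exact collinearity, which occurs with country and industry dummies.
Assumption \ref{ass:groups} is used only to identify groups.
If $r_G=1$, its part (a) just says that $|b_i^G|\ge1/K$.
Neither part can simply be dropped.
A group whose two halves load on separate factors cannot be told apart from two groups.
With unit loadings, the groups $S_1\cup S_2$ and $S_2$ generate the same returns as the disjoint groups $S_1$ and $S_2$.
\end{remark}

For a positive definite weight matrix $W$, define
\[
R_W=V(V^\top W^{-1}V)^{-1}V^\top ,
\]
so that $R_I=P$.
Statements about $\Omega$ itself use the additional condition
\begin{equation}\label{eq:sparse}
\Sigma_u\succeq K^{-1}I,\quad\text{and each row of }\Theta=\Sigma_u^{-1}\text{ has at most $K$ nonzero entries.}
\end{equation}

\begin{proposition}\label{prop:wood}
Under Assumption \ref{ass:model} and \eqref{eq:sparse}, we have
$\|\Omega-(\Theta-\Theta R_{\Sigma_u}\Theta)\|_{\max}\le Cm^{-2}$.
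\end{proposition}

Thus the factor covariance disappears from the precision matrix at the scale $1/m$.
If $\Sigma_u=I$, the off-diagonal entries of $-\Omega$ are those of $P$ up to $O(m^{-2})$.
The next theorem describes these entries.
Let $P_G$ be the orthogonal projection onto the range of $B_G$, which vanishes outside $G\times G$.

\begin{thm}\label{thm:pop}
Under Assumptions \ref{ass:model} and \ref{ass:groups}, we have
\[
\Big\|P-\sum_{G\in\mathcal G}P_G\Big\|_{\max}\le\frac Cm\Big(\omega+\frac mp\Big)^{1/2}.
\]
\end{thm}

Theorem \ref{thm:pop} shows that crossed groups contribute almost additively, although their loading spaces are not orthogonal.
For example, suppose that each group has one factor with positive loadings and that $\Sigma_u\succeq K^{-1}I$ is diagonal.
Apply Proposition \ref{prop:wood} and Theorem \ref{thm:pop} to the returns divided by their error standard deviations.
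For small $\omega$ and large $p$, it follows that IFAM, thresholded at a small multiple of $1/m$, joins two distinct assets exactly when they share a group.

\subsection{Estimating IFAM from observed data}

The only requirement on the data is the following.

\begin{assumption}\label{ass:sample}
The input matrix $\hat\Sigma$ is positive semi-definite, and with probability at least $1-1/p$,
\begin{equation}\label{eq:event}
\|\hat\Sigma-\Sigma\|_{\max}\le\delta:=C_0\sqrt{\log p/T}.
\end{equation}
\end{assumption}

The sample covariance matrix satisfies this for independent observations with uniformly sub-Gaussian coordinates and $T\ge\log p$.
All our upper bounds are deterministic on the event \eqref{eq:event}.

Given a gross exposure bound $M\ge1$ and a tolerance $\eta\ge0$, let $\tau=(M+1)\delta+\eta\sqrt\delta$ and
\[
\mathcal N=\big\{x_1+x_2+\hat\Sigma^{1/2}x_3:\ \|x_1\|_\infty\le\tau,\ \|x_2\|_2\le2K,\ \|x_3\|_2\le\eta\big\}.
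\]
The three terms allow for sampling error, idiosyncratic covariance, and imperfect replication.
For a positive definite $\hat W$ and each asset $j$, solve the second-order cone program
\begin{equation}\label{eq:prog}
\hat q_j=\argmin_{q\in\mathbb R^p}\big\{q^\top\hat Wq:\ \|q\|_1\le M,\ \hat\Sigma(e_j-q)\in\mathcal N\big\},
\end{equation}
with $\hat q_j=0$ if it is infeasible, and set
\[
\hat R_{ij}=\hat q_i^\top\hat W\hat q_j .
\]
We call $\hat R$ the diversified hedging estimator.
When $\hat W=I$, we denote it by $\hat P$, and we put $\hat m=1/\max_i\hat P_{ii}$.
Unless stated otherwise, the tuning parameters are
\begin{equation}\label{eq:tune}
\eta=\delta^{1/(2a+2)},\qquad M=C_1\eta^{-a},
\end{equation}
where $a$ and $C_1$ are the constants of Lemma \ref{lem:hedge}, which depend only on $K$.

To estimate $\Omega$ under \eqref{eq:sparse}, first compute
\begin{equation}\label{eq:theta}
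\hat w_j\in\argmin_w\big\{w^\top\hat\Sigma w-2e_j^\top w:\ \|w\|_1\le K^2(M+1)\big\}.
\end{equation}
Average the matrix $(\hat w_1,\ldots,\hat w_p)$ with its transpose.
Then set to zero the entries of absolute value at most $C_2(\eta+\hat m^{-1/2})$, where $C_2$ is a sufficiently large constant depending on $K$.
Call the result $\hat\Theta$.
Finally, compute $\hat R$ with $\hat W=\hat\Theta^{-1}$, and let
\[
\hat\Omega=\hat\Theta-\hat\Theta\hat R\hat\Theta .
\]

Guarantees for every asset need a condition on the directions in which the common component is much stronger than a local factor.

\begin{assumption}\label{ass:strong}
There is an orthogonal projection $P_0$ onto a subspace of the range of $L$ such that
$\|P_0\|_\infty\le K$ and $\|(I-P_0)L(I-P_0)\|_2\le Km$.
\end{assumption}

\begin{remark}\label{rem:strong}
The estimator does not use $P_0$.
Under Assumption \ref{ass:model}, Assumption \ref{ass:strong} holds, after enlarging $K$, in each of two cases.
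\begin{enumerate}[label=(\roman*)]
\item The covariance $\Sigma_g$ of the local factors has bounded eigenvalues, as in the setting of \citet{oh2024}.
Take $P_0=B_c(B_c^\top B_c)^{-1}B_c^\top$, whose entries are at most $K^3/p$ in absolute value.
Then $\|(I-P_0)L(I-P_0)\|_2\le\|\Sigma_g\|_2\|B_g\|_2^2\le Cm$ by \eqref{eq:basic} below.
No further condition on the memberships is needed.
\item $\|P\|_\infty$ is bounded. Take $P_0=P$.
No upper bound on the eigenvalues of $\Sigma_g$ is needed.
Proposition \ref{prop:random} verifies this case for random classifications.
\end{enumerate}
\end{remark}

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{ass:model} and \ref{ass:sample} hold.
Let $\gamma=1/(4a+4)$ and $\epsilon_p=(\log p/T)^\gamma+m^{-1/4}$.
There is a constant $C$ such that, if $p\ge C$ and $T\ge C\log p$, the following hold with probability at least $1-1/p$.
\begin{enumerate}[label=(\alph*)]
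\item $|\hat P_{ij}-P_{ij}|\le C\epsilon_p/m$ for all $i$ and $j$ outside a nonrandom set of at most $C\epsilon_pp$ assets.
\item Under Assumption \ref{ass:strong}, $\|\hat P-P\|_{\max}\le C\epsilon_p/m$.
\item Under Assumption \ref{ass:strong} and \eqref{eq:sparse}, $\|\hat\Omega-\Omega\|_{\max}\le C\epsilon_p$ and
\[
\max_{(i,j):\,\Theta_{ij}=0}|\hat\Omega_{ij}-\Omega_{ij}|\le C\epsilon_p/m .
\]
\end{enumerate}
\end{thm}

When $T/\log p\to\infty$, part (c) gives the accuracy $o(p^{-v})$ required by \citet{oh2024}, except at no more than $K$ entries in each row.
Some exceptions are unavoidable, since an idiosyncratic variance cannot be estimated faster than $T^{-1/2}$.
Condition \eqref{eq:sparse} bounds the links of each asset, whereas they bound the cross-group links of each group by a slowly growing number, so neither sparsity condition contains the other.
Parts (a) and (b) need no sparsity of the errors.

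The exponent $\gamma$ is not optimized.
Under row-sum conditions of the type used for CLIME, the same estimator attains the optimal rate.
Let $\mathcal C$ be the class of all pairs $(L,\Sigma_u)$ of positive semi-definite matrices such that, with $\Sigma=L+\Sigma_u$ and $P$ the projection onto the range of $L$,
\[
\max_i\Sigma_{ii}\le K,\qquad\|\Sigma_u\|_2\le K,\qquad\|P\|_\infty\le K,\qquad\|L^+\|_\infty\le K/m .
\]
No group structure is imposed.
If $L=B\Sigma_FB^\top$ and $B$ has full column rank, then $L^+=B^{+\top}\Sigma_F^{-1}B^+$.
The last condition therefore holds, for some $K$, when $\|\Sigma_F^{-1}\|_\infty$, $\|B^+\|_\infty$, and $m\|B^{+\top}\|_\infty$ are bounded.

\begin{thm}\label{thm:minimax}
Let $T\ge\log p$ and $\psi_p=m^{-1}\big(\sqrt{\log p/T}+m^{-1/2}\big)$.
\begin{enumerate}[label=(\alph*)]
\item If $(L,\Sigma_u)\in\mathcal C$ and Assumption \ref{ass:sample} holds, the estimator with $M=K$ and $\eta=0$ satisfies $\|\hat P-P\|_{\max}\le C\psi_p$ with probability at least $1-1/p$.
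\item Let $K\ge3$ and $p\ge C$. For every estimator $\tilde P$ based on $T$ independent $N(0,\Sigma)$ observations, there is $(L,\Sigma_u)\in\mathcal C$ under which $\|\tilde P-P\|_{\max}\ge c\psi_p$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The first term of $\psi_p$ is smaller than the usual elementwise rate by the factor $m$.
The second persists for any $T$, because a change of order $m^{-1/2}$ in one loading can be absorbed by $\Sigma_u$.

\subsection{Group identification and its application to crossed classifications}

To recover the groups, we threshold $|\hat P_{ij}|$ and declare that three assets share a group when they have many common neighbors.
Absolute values are used because loadings may have either sign and a group may have several factors.
Appendix \ref{app:alg} states the algorithm.
It consists of the $p$ convex programs \eqref{eq:prog} and polynomially many counting operations, and its tuning depends only on $K$ and $\delta$.

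\begin{thm}\label{thm:rec}
There are positive constants $\omega_0$ and $C$ such that the following hold for $p\ge C$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{ass:model}--\ref{ass:strong} with $\omega\le\omega_0$ and $T\ge C\log p$, the algorithm returns exactly $\mathcal G$ with probability at least $1-1/p$.
\item Let $K\ge3$ and $T\le\frac12(1-v)\log p$. Every procedure fails to return $\mathcal G$ with probability at least $1/2$ for independent Gaussian observations from some model satisfying Assumptions \ref{ass:model}, \ref{ass:groups}, and \ref{ass:strong} with $\omega=0$.
\end{enumerate}
\end{thm}

By Remark \ref{rem:strong}(i), if the local factor covariance is well conditioned, part (a) covers every deterministic arrangement of groups that satisfies Assumptions \ref{ass:model} and \ref{ass:groups} with $\omega\le\omega_0$.
We next remove the restriction on the factor covariance in the leading example.

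Consider $d$ classifications, such as country, industry, and style, each with $J=\lfloor p/m\rfloor$ groups.
Every asset receives a uniformly distributed label in each classification, independently across assets and classifications.
Asset $i$ has a fixed nonzero loading vector $b_i^\ell$ on the factors of its group in classification $\ell$.
Stack its loadings as $b_i=(b_i^{c\top},b_i^{1\top},\ldots,b_i^{d\top})^\top$, and let $S=p^{-1}\sum_ib_ib_i^\top$.

\begin{proposition}\label{prop:random}
Suppose that the dimension and the norm of each $b_i$ are at most $K$.
Suppose also that the nonzero eigenvalues of $S$, and all eigenvalues of its diagonal blocks for the global factors and for each classification, are at least $1/K$.
Then there is $K'$, depending only on $K$ and $v$, such that the following hold with probability tending to one as $p\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{ass:model}(a) and (c) hold with constant $K'$, Assumption \ref{ass:groups}(b) holds with $\omega=o(1)$, and $\|P\|_\infty\le K'$.
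\item Two groups belong to the same classification if and only if every null vector of the asset-by-group incidence matrix takes the same value on both.
\end{enumerate}
\end{proposition}

For instance, let each group have one factor, with $|b_i^\ell|\ge1/K$.
Under the conditions of Proposition \ref{prop:random} and Assumptions \ref{ass:model}(b) and \ref{ass:sample}, Theorem \ref{thm:rec} then recovers all $d$ classifications from order $\log p$ observations.
The local factors may be strongly correlated.
The dummy variable model of \citet{heston1994}, with latent labels, is the case in which all entries of $S$ equal one.
If $d\ge2$ and $v<1/2$, most assets are alone in their cell of the joint classification, so the cells cannot serve as disjoint groups.

The last result shows that Assumption \ref{ass:strong} cannot be deleted from Theorem \ref{thm:rec}(a).

\begin{proposition}\label{prop:barrier}
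Fix $\omega\in(0,1)$.
For all large $p$, there are two models with different families of groups, both satisfying Assumptions \ref{ass:model} and \ref{ass:groups} with $K=11$, whose covariance matrices satisfy $\|\Sigma-\Sigma'\|_{\max}\le p^{-(1-v)/4}$.
\end{proposition}

For $T\le p^{(1-v)/2}$ and large $p$, a single input matrix satisfies \eqref{eq:event} under both models.
This limits every guarantee that relies only on Assumption \ref{ass:sample}.
It is not a lower bound for procedures that use finer properties of the data.

\section{Conclusion}\label{sec:conc}

The factor component of the precision matrix can be estimated far below the sampling error of a single covariance.
Under Assumptions \ref{ass:model}--\ref{ass:strong} with small pairwise intersections, this yields exact recovery of crossed local groups from a number of observations of the optimal order $\log p$.
The theory requires groups of comparable size, the constants are not optimized, and we have not studied numerical performance.
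The optimal rate under the conditions of Theorem \ref{thm:est} remains open, as does exact recovery from the raw data without Assumption \ref{ass:strong}.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2017)]{agarwal2017} Agarwal, A., Anandkumar, A., and Netrapalli, P. (2017). A clustering approach to learning sparsely used overcomplete dictionaries. \emph{IEEE Trans. Inform. Theory}, 63.
\bibitem[Anandkumar et al.(2013)]{anandkumar2013} Anandkumar, A., Hsu, D., Javanmard, A., and Kakade, S. (2013). Learning linear Bayesian networks with latent variables. \emph{Proc. ICML}.
\bibitem[Ando and Bai(2017)]{ando2017} Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: A panel data approach with high-dimensional predictors and factor structures. \emph{J. Amer. Statist. Assoc.}, 112.
\bibitem[Arora et al.(2014)]{arora2014} Arora, S., Ge, R., and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. \emph{Proc. COLT}.
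\bibitem[Bing et al.(2020)]{bing2020} Bing, X., Bunea, F., Ning, Y., and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.}, 48.
\bibitem[Bunea et al.(2020)]{bunea2020} Bunea, F., Giraud, C., Luo, X., Royer, M., and Verzelen, N. (2020). Model assisted variable clustering: Minimax-optimal recovery and algorithms. \emph{Ann. Statist.}, 48.
\bibitem[Cai et al.(2011)]{cai2011} Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106.
\bibitem[Choi and Kim(2023)]{choi2023} Choi, S. H. and Kim, D. (2023). Large volatility matrix analysis using global and national factor models. \emph{J. Econometrics}, 235.
\bibitem[Costeira and Kanade(1998)]{costeira1998} Costeira, J. P. and Kanade, T. (1998). A multibody factorization method for independently moving objects. \emph{Int. J. Comput. Vis.}, 29.
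\bibitem[Demko et al.(1984)]{demko1984} Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43.
\bibitem[Fan and Liao(2022)]{fan2022} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.}, 117.
\bibitem[Fan et al.(2012)]{fan2012} Fan, J., Zhang, J., and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. \emph{J. Amer. Statist. Assoc.}, 107.
\bibitem[Freyaldenhoven(2020)]{freyaldenhoven2020} Freyaldenhoven, S. (2020). Identification through sparsity in factor models. Working paper, Federal Reserve Bank of Philadelphia.
\bibitem[Heston and Rouwenhorst(1994)]{heston1994} Heston, S. L. and Rouwenhorst, K. G. (1994). Does industrial structure explain the benefits of international diversification? \emph{J. Financ. Econ.}, 36.
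\bibitem[Kong et al.(2026)]{kong2026} Kong, X., Pan, X., Yu, L., and Zhang, T. (2026). One-step group factor analysis via penalized least squares. arXiv:2608.29625.
\bibitem[Oh and Kim(2024)]{oh2024} Oh, M. and Kim, D. (2024). Property of inverse covariance matrix-based financial adjacency matrix for detecting local groups. arXiv:2412.05664.
\bibitem[Spielman et al.(2012)]{spielman2012} Spielman, D. A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. \emph{Proc. COLT}.
\bibitem[Stevens(1998)]{stevens1998} Stevens, G. V. G. (1998). On the inverse of the covariance matrix in portfolio analysis. \emph{J. Finance}, 53.
\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\bibitem[You et al.(2016)]{you2016} You, C., Li, C.-G., Robinson, D. P., and Vidal, R. (2016). Oracle based active set algorithm for scalable elastic net subspace clustering. \emph{Proc. CVPR}.
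\bibitem[Zhang et al.(2024)]{zhang2024} Zhang, B., Pan, G., Yao, Q., and Zhou, W. (2024). Factor modeling for clustering high-dimensional time series. \emph{J. Amer. Statist. Assoc.}, 119. arXiv:2101.01908.
\bibitem[Zou and Hastie(2005)]{zou2005} Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B}, 67.
\end{thebibliography}

\appendix

\section{Clustering algorithm}\label{app:alg}

Let $c_0=1/(16K^8)$.
\begin{description}
\item[Step 1] Solve \eqref{eq:prog} with $\hat W=I$ and the tuning \eqref{eq:tune}. Compute $\hat P$ and $\hat m$.
\item[Step 2] For each asset $i$, let $N_i=\{j:|\hat P_{ij}|\ge c_0/\hat m\}$.
\item[Step 3] For each pair $(i,j)$, let $\hat G_{ij}=\{k:|N_i\cap N_j\cap N_k|\ge c_0\hat m\}$.
\item[Step 4] Return the sets that are minimal under inclusion among the nonempty $\hat G_{ij}$.
\end{description}

\section{Proofs}

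Let $\Gamma=\bar B\bar B^\top$.
Under Assumption \ref{ass:model}, the matrices $\Gamma$, $L$, and $P$ have the same range, and
\begin{equation}\label{eq:basic}
\Gamma\succeq K^{-1}P,\qquad\|\Gamma\|_2\le\|\Gamma\|_\infty\le2K^4,\qquad L\succeq K^{-2}mP,\qquad P_{ii}\le K^3/m .
\end{equation}
The first bound is part (c).
The second follows by summing a row of $\Gamma$ and using part (a).
The third follows from $L\succeq K^{-1}BB^\top\succeq K^{-1}m\Gamma$, and it implies the fourth since $L_{ii}\le K$.

For $W$ with eigenvalues in $[1/K,K]$, let $\pi_j=W^{-1}R_We_j$.
Then, for all $i,j$ and $x\in\mathbb R^p$,
\begin{equation}\label{eq:pi}
P\pi_j=Pe_j,\quad\pi_i^\top W\pi_j=[R_W]_{ij},\quad\|\pi_j\|_2\le\frac C{\sqrt m},\quad|\pi_i^\top Wx|\le\frac C{\sqrt m}\|Px\|_2 .
\end{equation}
The identities follow from the definition of $R_W$.
The inequalities follow from $R_W=PR_WP$, $\|R_W\|_2\le K$, and \eqref{eq:basic}.

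\subsection{Proofs of Proposition \ref{prop:wood} and Theorem \ref{thm:pop}}

\textbf{Proof of Proposition \ref{prop:wood}.}
Write $L=V\Lambda V^\top$, where $\Lambda\succeq K^{-2}mI$.
The Woodbury identity gives
\[
\Omega=\Theta-\Theta V(\Lambda^{-1}+V^\top\Theta V)^{-1}V^\top\Theta .
\]
The inverse in the middle differs from $(V^\top\Theta V)^{-1}$ by at most $K^2\|\Lambda^{-1}\|_2\le C/m$ in spectral norm.
Since $\|\Theta\|_\infty\le K^2$ and $P_{ii}\le C/m$, the rows of $\Theta V$ have norm at most $Cm^{-1/2}$.
The claim follows. $\blacksquare$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:pop}.}
By Assumptions \ref{ass:model}(a) and \ref{ass:groups}(a), the eigenvalues of $B_G^\top B_G$ lie in $[cm,K^3m]$.
Let
\[
V_G=B_G(B_G^\top B_G)^{-1/2},\qquad\tilde B=\big(p^{-1/2}B_c,\ (V_G)_{G\in\mathcal G}\big),\qquad\Phi=\tilde B^\top\tilde B .
\]
Then $c\Gamma\preceq\tilde B\tilde B^\top\preceq C\Gamma$, so $\|\Phi\|_2$ and $\|\Phi^+\|_2$ are bounded.
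Since $P=\tilde B\Phi^+\tilde B^\top$ and $\tilde B\Phi^+\Phi=\tilde B$, we have
\begin{equation}\label{eq:popid}
P-\tilde B\tilde B^\top=\tilde B\Phi^+(I-\Phi)\tilde B^\top .
\end{equation}
The rows of $V_G$ have norm at most $Cm^{-1/2}$ and vanish outside $G$.
Hence the block column of $I-\Phi$ indexed by $G$ has squared Frobenius norm
\[
\frac1p\|B_c^\top V_G\|_F^2+\sum_{H\ne G}\|V_H^\top V_G\|_F^2
\le\frac{Cm}p+C\sum_{H\ne G}\frac{|G\cap H|^2}{m^2}\le C\Big(\frac mp+\omega\Big),
\]
where we used $\sum_H|G\cap H|\le K|G|$.

The $j$th row $\beta_j^\top$ of $\tilde B$ has a global block of norm at most $Kp^{-1/2}$ and at most $K$ nonzero local blocks, each of norm at most $Cm^{-1/2}$.
Therefore
\[
\|\beta_j\|_2\le Cm^{-1/2},\qquad\|(I-\Phi)\beta_j\|_2\le Cm^{-1/2}(\omega+m/p)^{1/2}.
\]
This bounds the entries of \eqref{eq:popid} as claimed.
Finally, $\tilde B\tilde B^\top-\sum_GP_G=B_cB_c^\top/p$ has entries of absolute value at most $K^2/p\le K^2m^{-1}(m/p)^{1/2}$. $\blacksquare$

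\subsection{Proof of Theorem \ref{thm:est}}

Given $W$, call asset $j$ \emph{$(M,\eta)$-hedgeable} if some $q_j^\circ\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:hedge}
\|q_j^\circ\|_1\le M,\qquad\|q_j^\circ-\pi_j\|_2\le\eta m^{-1/2},\qquad\|e_j-q_j^\circ\|_L\le\eta .
\end{equation}

\begin{lemma}\label{lem:oracle}
Suppose that Assumption \ref{ass:model} and \eqref{eq:event} hold, $\hat\Sigma\succeq0$, and $m$ is sufficiently large.
Let $W$ have eigenvalues in $[1/K,K]$, and let $\|\hat W-W\|_2\le\zeta\le1/(2K)$.
If
\[
\epsilon:=\eta+M\sqrt\delta+m^{-1/4}+\zeta\le1,
\]
then $|\hat R_{ij}-[R_W]_{ij}|\le C\epsilon/m$ for all $(M,\eta)$-hedgeable $i$ and $j$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:oracle}.}
We first show that $q_j^\circ$ is feasible in \eqref{eq:prog}.
The set $\mathcal N$ is compact, convex, and symmetric, with support function
\[
s(h)=\tau\|h\|_1+2K\|h\|_2+\eta\|h\|_{\hat\Sigma}.
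\]
By \eqref{eq:event}, every $h$ satisfies
\begin{equation}\label{eq:norms}
\|h\|_L\le\|h\|_\Sigma\le\|h\|_{\hat\Sigma}+\sqrt\delta\,\|h\|_1 .
\end{equation}
Let $w=e_j-q_j^\circ$.
Since $\|q_j^\circ\|_2\le Cm^{-1/2}\le1$, we have $\|w\|_2\le2$.
Splitting $\hat\Sigma=(\hat\Sigma-\Sigma)+\Sigma_u+L$ gives
\[
h^\top\hat\Sigma w\le(M+1)\delta\|h\|_1+2K\|h\|_2+\eta\|h\|_L\le s(h)\quad\text{for all }h.
\]
Thus $\hat\Sigma w\in\mathcal N$.

It follows that $\|\hat q_j\|_{\hat W}\le\|q_j^\circ\|_{\hat W}$.
With \eqref{eq:pi} and \eqref{eq:hedge}, this yields
\begin{equation}\label{eq:minnorm}
\|\hat q_j\|_2\le Cm^{-1/2},\qquad\|\hat q_j\|_W^2\le\|\pi_j\|_W^2+C(\eta+\zeta)/m .
\end{equation}

Next, let $h=\hat q_j-q_j^\circ$.
Both vectors are feasible, so $\hat\Sigma h\in2\mathcal N$, and
\[
\|h\|_{\hat\Sigma}^2\le2s(h)\le4M\tau+Cm^{-1/2}+2\eta\|h\|_{\hat\Sigma}.
\]
Since $M\tau\le3\epsilon^2$, we get $\|h\|_{\hat\Sigma}\le C\epsilon$, and \eqref{eq:norms} gives $\|h\|_L\le C\epsilon$.
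Put $d_j=\hat q_j-\pi_j$.
Because $L\pi_j=Le_j$, we have $\|d_j\|_L\le\|h\|_L+\eta\le C\epsilon$.
By \eqref{eq:basic}, $\|Pd_j\|_2\le C\epsilon m^{-1/2}$, so \eqref{eq:pi} implies
\begin{equation}\label{eq:linear}
|\pi_i^\top Wd_j|\le C\epsilon/m\quad\text{for every }i.
\end{equation}
Combining \eqref{eq:minnorm} and \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:quad}
\|d_j\|_W^2=\|\hat q_j\|_W^2-\|\pi_j\|_W^2-2\pi_j^\top Wd_j\le C\epsilon/m .
\end{equation}
Finally,
\begin{equation}\label{eq:gram}
\hat q_i^\top W\hat q_j-[R_W]_{ij}=\pi_i^\top Wd_j+\pi_j^\top Wd_i+d_i^\top Wd_j .
\end{equation}
For hedgeable $i$ and $j$, each term is at most $C\epsilon/m$ in absolute value, by \eqref{eq:linear}, \eqref{eq:quad}, and the Cauchy--Schwarz inequality.
Replacing $W$ by $\hat W$ in $\hat q_i^\top W\hat q_j$ costs at most $C\zeta/m$. $\blacksquare$

\medskip
The next lemma constructs the hedges by polynomial approximation, a device used for sparse inverses by \citet{demko1984}.

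\begin{lemma}\label{lem:hedge}
There are $a,C_1\ge1$, depending only on $K$, with the following property.
Suppose that Assumption \ref{ass:model} holds, $W$ has eigenvalues in $[1/K,K]$, and $\|W^{-1}\|_\infty\le K^2$.
Let $\eta\in(0,1)$ and $M=C_1\eta^{-a}$.
Then all but at most $\eta p$ assets are $(M,\eta)$-hedgeable.
Under Assumption \ref{ass:strong}, all assets are.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:hedge}.}
By \eqref{eq:basic}, the nonzero eigenvalues of $\tilde\Gamma=W^{-1/2}\Gamma W^{-1/2}$ lie in $[K^{-2},2K^5]$.
Its range is that of $W^{-1/2}V$.
Let $\alpha=1/(2K^5)$, $\rho=1-\alpha K^{-2}$, and
\[
X=I-\alpha W^{-1}\Gamma=W^{-1/2}(I-\alpha\tilde\Gamma)W^{1/2}.
\]
On the range of $\tilde\Gamma$, the matrix $I-\alpha\tilde\Gamma$ has norm at most $\rho$.
Hence, for $x$ in the range of $L$ and $k\ge1$,
\begin{equation}\label{eq:contract}
\|X^kW^{-1}x\|_2\le K\rho^k\|W^{-1}x\|_2,\qquad\|(X^\top)^kx\|_2\le K\rho^k\|x\|_2 .
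\end{equation}

Let $q_j=e_j-X^ke_j$.
The absolute column sums of $X$ are at most $1+K$, so $\|q_j\|_1\le1+(1+K)^k$.
Since $\Gamma(e_j-\pi_j)=0$, the matrix $X$ fixes $e_j-\pi_j$, and thus $\pi_j-q_j=X^k\pi_j$.
The first bound in \eqref{eq:contract} gives
\begin{equation}\label{eq:l2}
\|\pi_j-q_j\|_2\le C\rho^km^{-1/2}.
\end{equation}
The second bound, applied to the columns of $L^{1/2}$, gives
\begin{equation}\label{eq:avg}
\sum_{j=1}^p\|e_j-q_j\|_L^2=\|(X^\top)^kL^{1/2}\|_F^2\le K^2\rho^{2k}\tr L\le K^3\rho^{2k}p .
\end{equation}
Let $k$ be the least positive integer with $\rho^k\le c\eta^2$, where $c$ is small and depends only on $K$.
Then $(1+K)^k\le C\eta^{-a}$ with $a=2\log(1+K)/\log(1/\rho)$.
The first two conditions in \eqref{eq:hedge} hold for every $q_j$.
By \eqref{eq:avg} and Markov's inequality, the third fails for at most $\eta p$ assets.

Under Assumption \ref{ass:strong}, use instead $q_j^\circ=q_j+P_0(e_j-q_j)$.
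Its $\ell_1$ norm is at most $\|q_j\|_1+K(1+\|q_j\|_1)\le C_1\eta^{-a}$.
Since $P_0e_j=P_0\pi_j$, we have $\pi_j-q_j^\circ=(I-P_0)(\pi_j-q_j)$.
So \eqref{eq:l2} also holds for $q_j^\circ$, and
\[
\|e_j-q_j^\circ\|_L=\|\pi_j-q_j^\circ\|_L\le\sqrt{Km}\,\|\pi_j-q_j\|_2\le C\rho^k\le\eta
\]
for every $j$. $\blacksquare$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:est}.}
Work on the event \eqref{eq:event}.
The tuning \eqref{eq:tune} gives $M\sqrt\delta=C_1\eta$ and $\eta\le C(\log p/T)^\gamma$.
The lower bounds on $p$ and $T/\log p$ make $\epsilon_p$ as small as needed.
Parts (a) and (b) follow from Lemmas \ref{lem:oracle} and \ref{lem:hedge} with $W=\hat W=I$.

The range of $P$ contains a unit vector supported on one group, so $\max_iP_{ii}\ge1/(Km)$.
Under Assumption \ref{ass:strong}, part (b) and \eqref{eq:basic} therefore imply
\begin{equation}\label{eq:mhat}
m/(2K^3)\le\hat m\le2Km .
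\end{equation}

Consider (c).
Let $\theta_j=\Theta e_j$, so that $\|\theta_j\|_1\le K^2$.
For every $w$,
\[
w^\top\Sigma w-2e_j^\top w+\Theta_{jj}=\|w\|_L^2+\|w-\theta_j\|_{\Sigma_u}^2 .
\]
With the hedges of Lemma \ref{lem:hedge} for $W=I$, let $w^\circ=\sum_l\Theta_{lj}(e_l-q_l^\circ)$.
This vector is feasible in \eqref{eq:theta}, and it satisfies $\|w^\circ\|_L\le K^2\eta$ and $\|w^\circ-\theta_j\|_2\le Cm^{-1/2}$.
On the feasible set, replacing $\hat\Sigma$ by $\Sigma$ changes the objective by at most $CM^2\delta\le C\eta^2$.
Comparing $\hat w_j$ with $w^\circ$, we obtain
\[
\|\hat w_j-\theta_j\|_2\le C(\eta+m^{-1/2}).
\]
By \eqref{eq:mhat}, the threshold defining $\hat\Theta$ exceeds this bound when $C_2$ is large.
Hence $\hat\Theta_{ij}=0$ whenever $\Theta_{ij}=0$, and
\[
\|\hat\Theta-\Theta\|_2\le\|\hat\Theta-\Theta\|_\infty\le C\epsilon_p .
\]
In particular, $\hat\Theta$ is positive definite and $\|\hat\Theta^{-1}-\Sigma_u\|_2\le C\epsilon_p$.

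Lemmas \ref{lem:oracle} and \ref{lem:hedge} with $W=\Sigma_u$ now give $\|\hat R-R_{\Sigma_u}\|_{\max}\le C\epsilon_p/m$.
Since $\|R_{\Sigma_u}\|_{\max}\le C/m$, and $\Theta$ and $\hat\Theta$ are symmetric with bounded absolute row sums,
\[
\|\hat\Theta\hat R\hat\Theta-\Theta R_{\Sigma_u}\Theta\|_{\max}\le C\epsilon_p/m .
\]
By Proposition \ref{prop:wood}, $\hat\Omega-\Omega$ differs from $\hat\Theta-\Theta$ by at most $C\epsilon_p/m$ in each entry.
This proves (c). $\blacksquare$

\subsection{Proof of Theorem \ref{thm:minimax}}

\textbf{Proof of (a).}
In the class $\mathcal C$, we have $\|L^+\|_2\le K/m$.
Thus $P_{ii}\le K^2/m$ and $\|L^+e_i\|_2\le\|L^+\|_2\|Pe_i\|_2\le Cm^{-3/2}$.
The vector $\pi_j=Pe_j$ is feasible in \eqref{eq:prog}, because $\|\pi_j\|_1\le K$, $\|e_j-\pi_j\|_2\le1$, and $L(e_j-\pi_j)=0$.
Hence $\|\hat q_j\|_2\le\|\pi_j\|_2\le1$, and $d_j=\hat q_j-\pi_j$ satisfies $\hat\Sigma d_j\in2\mathcal N$.
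As $\eta=0$, we can write
\[
Ld_j=\hat\Sigma d_j-(\hat\Sigma-\Sigma)d_j-\Sigma_ud_j=x_1+x_2,\qquad\|x_1\|_\infty\le C\delta,\quad\|x_2\|_2\le C .
\]
Therefore, for all $i$ and $j$,
\[
|\pi_i^\top d_j|=|e_i^\top L^+Ld_j|\le C\delta\|L^+e_i\|_1+C\|L^+e_i\|_2\le C\psi_p .
\]
The identity in \eqref{eq:quad} with $W=I$ gives $\|d_j\|_2^2\le C\psi_p$, and \eqref{eq:gram} completes the proof. $\blacksquare$

\medskip\noindent
\textbf{Proof of (b).}
We use Fano's inequality in the following form.
If $N$ distributions each have Kullback--Leibler divergence at most $\kappa$ from a common distribution, any rule for selecting among them errs with probability at least $1-(\kappa+\log2)/\log N$ under one of them.

Let $n=\lceil m\rceil$.
The baseline model has $\lfloor(p-1)/n\rfloor$ disjoint groups of size $n$, unit loadings, no global factor, $\Sigma_F=I$, and $\Sigma_u=I$.
The remaining assets, including asset $p$, belong to no group.
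For a grouped asset $k$ and $0<t\le1/4$, model $k$ changes the loading of that asset to $1+t$.
The blocks of $P$ and $L^+$ have the forms $bb^\top/\|b\|_2^2$ and $bb^\top/\|b\|_2^4$, so all these models lie in $\mathcal C$.
In model $k$, for $n\ge3$,
\[
P_{kk}=\frac{(1+t)^2}{n-1+(1+t)^2}\ge\frac{1+t}n,
\]
whereas $P_{kk}\le1/n$ in all the other models.
So the projections are pairwise at distance at least $t/n$ in the max norm.

Revealing the factors can only increase divergence.
The divergence of model $k$ from the baseline is therefore at most $Tt^2/2$.
Take $t=\frac14\sqrt{\log p/T}$.
There are at least $p/2$ models, so Fano's inequality gives an error of at least $t/(2n)$ with probability at least $1/2$ under one of them.

Next, take $t=n^{-1/2}/4$.
Let $L$ belong to the baseline and $L'$ to one model $k$.
Then $\|L'-L\|_2\le2t\sqrt n+t^2<1$.
The pairs $(L,I)$ and $(L',I+L-L')$ lie in $\mathcal C$ and have the same $\Sigma$.
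Under one of them, the error is at least $t/(2n)$ with probability at least $1/2$.
The larger of the two lower bounds is at least $c\psi_p$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:rec}}

\textbf{Proof of (a).}
By \eqref{eq:mhat} and the choice of $c_0$,
\[
\frac cm\le\frac{c_0}{\hat m}\le\frac1{2K^5m},\qquad cm\le c_0\hat m\le\frac m{8K}.
\]
By Theorems \ref{thm:pop} and \ref{thm:est}(b), we can choose $\omega_0$ small and $C$ large so that
\begin{equation}\label{eq:close}
\Big\|\hat P-\sum_GP_G\Big\|_{\max}<c_0/\hat m .
\end{equation}
Then every member of $N_i$ shares a group with $i$.

Let $i\in G$.
For $j\in G$, we have $[P_G]_{ij}=x^\top b_j^G$, where $x=(B_G^\top B_G)^{-1}b_i^G$ has norm at least $1/(K^4m)$.
By Assumption \ref{ass:groups}(a), $|[P_G]_{ij}|\ge1/(K^5m)$ for at least three quarters of the $j\in G$.
At most $K\omega m$ of these share a second group with $i$, and the rest belong to $N_i$ by \eqref{eq:close}.
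Hence $|G\setminus N_i|\le|G|/4+K\omega m$.

If $i$, $j$, and $k$ lie in a common group $G$, then for small $\omega_0$,
\[
|N_i\cap N_j\cap N_k|\ge|G|/4-3K\omega m\ge m/(8K)\ge c_0\hat m .
\]
Otherwise, each common neighbor lies in $G_1\cap G_2\cap G_3$ for some groups $G_1\ni i$, $G_2\ni j$, and $G_3\ni k$ that are not all equal.
The number of common neighbors is then at most $K^3\omega m<c_0\hat m$.
We conclude that
\[
\hat G_{ij}=\bigcup\{G\in\mathcal G:\ i,j\in G\}.
\]
Since $K\omega m<m/K$, each group contains assets $i$ and $j$ that share no other group, so each group occurs as some $\hat G_{ij}$.
Every nonempty $\hat G_{ij}$ contains a group, and no group contains another.
The minimal nonempty sets are therefore exactly the groups. $\blacksquare$

\medskip\noindent
\textbf{Proof of (b).}
Start from the baseline model in the proof of Theorem \ref{thm:minimax}(b), and add asset $p$ to one of its $N=\lfloor(p-1)/n\rfloor$ groups with unit loading.
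These $N$ models have different families of groups, and they satisfy the assumptions with $P_0=P$ and $\omega=0$.
Revealing the factors shows that each has divergence at most $T/2$ from the baseline.
Since $\log N=(1-v)\log p+o(1)$, Fano's inequality gives an error probability of at least $3/4-o(1)$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:random}}

A group has size $\mathrm{Binomial}(p,1/J)$.
Two groups in different classifications have an intersection of size $\mathrm{Binomial}(p,1/J^2)$.
By Bernstein's inequality and a union bound, with probability tending to one, all sizes lie in $[m/2,2m]$ and all intersections have size at most $C(m/J+\log p)=o(m)$.
This gives Assumptions \ref{ass:model}(a) and \ref{ass:groups}(b), and hence $\|\Gamma\|_\infty\le C$.
The bound on $B_c^\top B_c$ holds by hypothesis.

We may multiply the loadings in each block by the inverse square root of the corresponding diagonal block of $S$, and replace $m$ by $p/J$ in $\bar B$.
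This leaves $P$ unchanged, and it changes the nonzero eigenvalues of $S$ and $\bar B^\top\bar B$ by bounded factors.
So assume that $m=p/J$ and that the diagonal blocks of $S$ are identities.

Let $Z$ be block diagonal, with an identity block for the global factors and a block $J^{-1/2}\mathbf 1_J\otimes I$ for each classification.
Its columns are orthonormal, and the $i$th row of $\bar BZ$ is $p^{-1/2}b_i^\top$.
For $\Phi=\bar B^\top\bar B$, computing expectations block by block gives
\[
\mathbb E\Phi=I+Z(S-I)Z^\top=ZSZ^\top+(I-ZZ^\top).
\]
Thus the nonzero eigenvalues of $\mathbb E\Phi$ lie in $[c,C]$, and its kernel is $Z\ker S$.

We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp2012}.
For independent centered symmetric $r\times r$ matrices $Y_i$ with $\|Y_i\|_2\le b$ and $\|\sum_i\mathbb EY_i^2\|_2\le\sigma^2$, it gives
\[
\mathbb P\Big(\Big\|\sum_iY_i\Big\|_2\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).
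\]
The rows of $\bar B$ are independent, with squared norms at most $C/m$.
For $\Phi-\mathbb E\Phi$, we can therefore take $b$ and $\sigma^2$ at most $C/m$, with $r\le Cp$.
It follows that $\|\Phi-\mathbb E\Phi\|_2\le m^{-1/4}$ with probability tending to one.
Since $\Phi\succeq0$, the kernel of $\mathbb E\Phi$ is almost surely contained in that of $\Phi$.
By Weyl's inequality, the two kernels are equal and the nonzero eigenvalues of $\Phi$ are at least $c$.
This gives Assumption \ref{ass:model}(c).

To bound $\|P\|_\infty$, let $X=\Gamma^2-\Gamma=\bar B(\Phi-I)\bar B^\top$.
Then $X=F+E$, where
\[
F_{ij}=p^{-1}b_i^\top(S-I)b_j,\qquad E=\bar B(\Phi-\mathbb E\Phi)\bar B^\top .
\]
These matrices are symmetric, and
\[
\|F\|_{\max}\le C/p,\qquad\|E\|_2\le Cm^{-1/4},\qquad\|E\|_\infty\le\|X\|_\infty+\|F\|_\infty\le C .
\]
Fix $k=\lceil2/v\rceil$, so that $\|E^k\|_2\le Cp^{-1/2}$.
For $0\le l<k$,
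\[
\|FE^le_i\|_2\le\sqrt p\,\|F\|_{\max}\|E^le_i\|_1\le Cp^{-1/2}.
\]
The identity $X^k=E^k+\sum_{l=0}^{k-1}X^{k-1-l}FE^l$ then yields $\|X^ke_i\|_2\le Cp^{-1/2}$ for every $i$.
By checking on each eigenvector of $\Gamma$, we have
\[
P=I-(I-\Gamma)^{2k}+X^k(\Gamma^+)^{2k}X^k .
\]
The first two terms have bounded absolute row sums.
The $(i,j)$th entry of the last is at most $\|\Gamma^+\|_2^{2k}\|X^ke_i\|_2\|X^ke_j\|_2\le C/p$ in absolute value.
This proves (a).

For (b), apply the kernel computation with no global factor and all $b_i^\ell=1$.
Then $\bar B$ is proportional to the incidence matrix, and $S=\mathbf 1_d\mathbf 1_d^\top$.
The null vectors are exactly those that are constant on each classification, with the $d$ constants summing to zero.
This proves (b). $\blacksquare$

\subsection{Proof of Proposition \ref{prop:barrier}}

Let $n=\lceil2/\omega\rceil$ and $s=\lceil m/n\rceil$.
Take a complete rooted tree of depth $D$ in which each internal node has nine children.
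Place $n$ one-factor groups at every node.
For each group at a node and each group at one of its children, create $s$ assets with loading $1$ on the first group and $2$ on the second.
Give each group at a leaf $9ns$ further assets, which have loading $1$ on that group only.
Let $D$ be the largest depth for which fewer than $p$ assets are used, so that $9^D$ is of order $p^{1-v}$.
The remaining assets, including asset $p$, have no group for now.
There is no global factor, and $\Sigma_u=I$.

Each group has $9ns$ members with loading $1$ and at most $ns$ with loading $2$.
Accordingly, write $B=B_1+2B_2$, where $B_1^\top B_1=9nsI$ and $B_2^\top B_2\preceq nsI$.
Then $\|Bx\|_2\ge\sqrt{ns}\,\|x\|_2\ge\sqrt m\,\|x\|_2$ for all $x$.
Two groups share at most $s\le\omega m$ assets.
Let $z$ assign the value $(-1/2)^\ell$ to each group at depth $\ell$.
The vector $Bz$ vanishes except on the further assets at the leaves, so $\|Bz\|_\infty=2^{-D}$.

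Let $G$ and $H$ be two groups at the root.
Let $\xi$ be a standard Gaussian vector indexed by the groups, and let $\xi_0$ be an independent standard Gaussian variable.
In the first model, the factors are $f=\xi+z\xi_0$, and asset $p$ joins $G$ with unit loading.
In the second, they are $f'=f+z(\xi_G-\xi_H)$, and asset $p$ joins $H$ with unit loading.
For every $x$, we have $\var(x^\top f)\ge\|x\|_2^2$ and
\[
\var(x^\top f')=\|x+(z^\top x)(e_G-e_H)\|_2^2+(z^\top x)^2\ge\|x\|_2^2/3 .
\]
For large $p$, all return variances are at most $6$, and all group sizes lie in $[9m,11m]$.
Adding asset $p$ only increases $B^\top B$.
Thus both models satisfy Assumptions \ref{ass:model} and \ref{ass:groups} with $K=11$.

Since $f'_H=f_G$, asset $p$ has the same common component in both models.
The common components of any other asset differ by at most $2^{-D}|\xi_G-\xi_H|$.
Hence $\|\Sigma-\Sigma'\|_{\max}\le C2^{-D}$.
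As $\log2/\log9>1/4$, this is at most $p^{-(1-v)/4}$ for large $p$. $\blacksquare$

\end{document}
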